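# Associative Memory via Sparse Recovery: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An *associative memory* stores a dataset of vectors in a network and restores any one of them from a corrupted copy by local computations. Mazumdar and Rawat showed that a network of size $O(n)$ can store $\exp(n^{3/4})$ vectors from a sub-gaussian random subspace of $\mathbb R^n$ and correct $\Theta(n^{1/4})$ adversarial errors. Their proof relies on estimates for the extreme singular values of random matrices. In this paper, we give a short proof that uses neither singular values nor $\varepsilon$-nets. The null-space property needs to be tested only at the vertices of a polytope, and one application of Markov's inequality handles each vertex. The same argument allows $\exp(cn)$ vectors and $cn$ errors. We also prove their second theorem, on random rows of an orthonormal basis, without the restricted isometry property and with $\log^3 n$ in place of $\log^6 n$.

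## 1 Introduction

A neural associative memory works in two phases. In the *learning phase*, a set of $n$-length messages is encoded in the edge weights of a graph. In the *recall phase*, the graph receives a noisy message and has to remove the noise. The recall must be *neurally feasible*: each node may use only its own state and what its neighbors send to it.

The classical Hopfield network [11] stores only on the order of $n/\log n$ random messages [17]. Exponential capacity becomes possible when the messages satisfy linear constraints, as shown for random errors in [13]. In [15], Mazumdar and Rawat treated adversarial errors by viewing recall as sparse recovery. They later studied datasets defined by sparse constraints [16].

The main step in [15] is to show that the column span of a sub-gaussian matrix $\mathbf A$ has the *null-space property*. It is deduced from upper and lower bounds on the singular values of submatrices of $\mathbf A$ [24, Theorem 5.39]. Those bounds require a net of the sphere, Bernstein's inequality, and an approximation step from the net to the sphere.

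Other routes to this property are known, and they reach a linear number of errors. For Gaussian matrices one can use the restricted isometry property (RIP) [4], a net with concentration of measure [6], or Gordon's theorem [22]. For more general matrices one can use the small-ball method [18], which rests on symmetrization and contraction, or a Kashin-type theorem [14, 20].

The work closest to ours is that of Rudelson [20], [21, Sec. 8]. He bounds $\|\mathbf{Au}\|_1$ from below on the sphere by passing to the vertices of a section of the cross-polytope and conditioning on the rows that determine a vertex. The matching upper bound comes from the operator norm of $\mathbf A$, and so from a net. We borrow his vertices and his conditioning, but apply them to the null-space inequality itself. Then neither side of that inequality has to be bounded uniformly, and no net is needed. The deterministic fact that null-space properties can be tested at vertices is also known; see [12].

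### 1.1 Our techniques and results

We prove both theorems of [15]. The two dataset models are specified in Sec. 3.

**Theorem 1** (Sub-gaussian dataset model)**.** *There is a constant $c>0$, depending only on the sub-gaussian parameter, such that for $1\le r\le cn$ the following holds with probability at least $1-e^{-cn}$. A network with $O(n)$ nodes stores at least $\exp(r)$ vectors of the random subspace, and a neurally feasible algorithm recovers each of them from arbitrary errors in up to $cn$ coordinates.*

**Theorem 2** (Random rows of an orthonormal basis)**.** *Let the entries of the basis be at most $\nu/\sqrt n$ in absolute value, and let $1\le r<n$. The following holds with probability at least $1-1/n-e^{-r/8}$. A network with $O(n)$ nodes stores at least $\exp(r)$ vectors of the random subspace, and a neurally feasible algorithm recovers each of them from arbitrary errors in up to $\frac{n-r}{1024\,\nu^2\log^3(3n)}$ coordinates.*

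Taking $r=\lceil n^{3/4}\rceil$ in Theorem 1 gives [15, Theorem 1], with $cn$ errors in place of $\Theta(n^{1/4})$. Theorem 2 implies [15, Theorem 2]. The improved orders of magnitude can also be obtained from the literature cited in this section, so our contribution lies in the proofs. These have three parts.

1) In Sec. 3.1, we prove the null-space property in the sub-gaussian model by the vertex argument described above.

2) In Sec. 3.2, we treat the second model, for which [15] invokes the RIP theorem of Candès and Tao [5]. That theorem and its refinements [22, 1, 9] are proved by chaining, as is the norm comparison in [8]. The recent proofs in [2, 3] use entropic descent through a hierarchy of thresholds. Several of these works have better logarithmic factors than ours. Like [22, 9], we use Maurey's sampling method [19]. However, we do not estimate the energy of a vector on the sampled rows, and so we never combine approximations from different scales. We use each approximation on its own, as in the margin bound of Schapire et al. [23].

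3) In Sec. 4 and 5, we describe the learning and recall phases. For recall we use the classical subgradient method with geometrically decreasing steps, due to Shor and Goffin (see [7]). Its analysis takes a few lines, so no convergence theorem has to be imported.

## 2 Definitions and preliminaries

**Notation:** For $I\subseteq[n]=\{1,\dots,n\}$, we write $I^c$ for the complement of $I$. The coordinates of a vector $\mathbf h$ in $I$ form $\mathbf h_I$, and the rows of a matrix $\mathbf A$ in $I$ form $\mathbf A_I$. The column span of $\mathbf A$ is $\mathrm{span}(\mathbf A)$. The function $\mathrm{sgn}$ acts coordinatewise, with $\mathrm{sgn}(0)=0$. Logarithms are natural, and $n\ge2$.

**Definition 1** (Null-space property)**.** Let $0<\alpha<1$. A subspace $\mathcal M\subseteq\mathbb R^n$ has the *$(k,\alpha)$ null-space property* if, for all $\mathbf h\in\mathcal M$ and all $I\subseteq[n]$ with $|I|=k$,

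$$\|\mathbf h_I\|_1\le\alpha\|\mathbf h_{I^c}\|_1,\qquad\text{or equivalently}\qquad\|\mathbf h_I\|_1\le\frac{\alpha}{1+\alpha}\|\mathbf h\|_1.\tag{1}$$

The inequality then holds for all smaller sets $I$ as well.

We use the fact that a continuous convex function on a compact convex subset of $\mathbb R^r$ attains its maximum at an extreme point. The following textbook bounds are needed only for Theorem 2.

**Proposition 1** (Chernoff–Hoeffding [10])**.** *If $X$ is the average of $L$ independent random variables with values in $[-1,1]$, then $\mathbb P(|X-\mathbb EX|>\theta)\le2e^{-L\theta^2/2}$ for $\theta>0$. A binomial random variable with mean $r$ is less than $r/2$ with probability at most $e^{-r/8}$.*

## 3 Properties of the datasets

### 3.1 The sub-gaussian model

Here the messages lie in $\mathcal M=\mathrm{span}(\mathbf A)$, where $\mathbf A\in\mathbb R^{n\times r}$ has independent rows $\mathbf a_1,\dots,\mathbf a_n$. We assume only that, for some $K\ge1$, every $i$ and every unit vector $\mathbf u\in\mathbb R^r$,

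$$\mathbb E\langle\mathbf a_i,\mathbf u\rangle^2\ge1\qquad\text{and}\qquad\mathbb E\exp\big(|\langle\mathbf a_i,\mathbf u\rangle|/K\big)\le2.\tag{2}$$

Since sub-gaussian variables are sub-exponential, this covers the independent isotropic sub-gaussian rows used in [15]. For example, suppose that the entries are independent and centered, have variance at least $1$, and satisfy $\mathbb Ee^{tA_{ij}}\le e^{\sigma^2t^2/2}$ for all $t$. Then $\langle\mathbf a_i,\mathbf u\rangle$ satisfies the same two bounds. Hence $\mathbb Ee^{|\langle\mathbf a_i,\mathbf u\rangle|/\sigma}\le2\sqrt e<4$, and (2) holds with $K=2\sigma$.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is $c=c(\alpha,K)>0$ with the following property. If $1\le r,k\le cn$, then with probability at least $1-e^{-cn}$ the matrix $\mathbf A$ has rank $r$ and $\mathrm{span}(\mathbf A)$ has the $(k,\alpha)$ null-space property.*

We first reduce the problem to finitely many vectors. For each $S\subseteq[n]$ with $|S|=r-1$, choose a unit vector $\mathbf u_S$ with $\mathbf A_S\mathbf u_S=0$. The choice is made as a function of $\mathbf A_S$ alone, for instance by Gram–Schmidt.

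**Proposition 2.** *Fix $I\subseteq[n]$. Suppose that $\|\mathbf h_I\|_1<\alpha\|\mathbf h_{I^c}\|_1$ for each of the vectors $\mathbf h=\mathbf{Au}_S$. Then $\mathbf A$ has rank $r$, and (1) holds for every $\mathbf h\in\mathrm{span}(\mathbf A)$.*

*Proof.* If the rank were less than $r$, some $r-1$ rows would span the row space. This would give $\mathbf{Au}_S=0$, which the strict inequality excludes. So $\{\mathbf u:\|\mathbf{Au}\|_1\le1\}$ is compact and convex, and $\|\mathbf A_I\mathbf u\|_1$ attains its maximum on this set at an extreme point $\mathbf u\neq0$.

Let $Z$ be the set of zero coordinates of $\mathbf{Au}$. If $\ker\mathbf A_Z$ had dimension at least two, it would contain a vector $\mathbf v\ne0$ with $\langle\mathrm{sgn}(\mathbf{Au}),\mathbf{Av}\rangle=0$. For small $t$, the vectors $\mathbf A(\mathbf u\pm t\mathbf v)$ would have the same signs as $\mathbf{Au}$, and hence the same $\ell_1$ norm. This contradicts extremality.

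Thus $\mathbf A_Z$ has rank $r-1$. If $S\subseteq Z$ indexes $r-1$ independent rows, then $\mathbf u$ is a multiple of $\mathbf u_S$. The maximum is therefore at most $\alpha/(1+\alpha)$, which is (1). $\square$

*Proof of Theorem 3.* Put $\mu=1/(6K^3)$ and $\beta=\alpha\mu^2/2$. Let $\xi=|\langle\mathbf a_i,\mathbf u\rangle|$ for a fixed unit vector $\mathbf u$. Since $t^3/6\le e^t-1$ for $t\ge0$, (2) gives $\mathbb E\xi^3\le1/\mu$. By Cauchy–Schwarz, $\mathbb E\xi\ge(\mathbb E\xi^2)^2/\mathbb E\xi^3\ge\mu\,\mathbb E\xi^2$. Using $\mu\le1/K$, and $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain

$$\mathbb Ee^{\mu\xi}\le2,\qquad\mathbb Ee^{-\alpha\mu\xi}\le1-\alpha\mu^2\Big(1-\frac\alpha2\Big)\mathbb E\xi^2\le e^{-\beta}.\tag{3}$$

Now fix $S$ and a set $I$ of size $k$, and condition on $\mathbf A_S$. The coordinates of $\mathbf h=\mathbf{Au}_S$ in $S$ vanish. The others are independent, and their absolute values satisfy (3). By Markov's inequality,

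$$\mathbb P\big(\|\mathbf h_I\|_1\ge\alpha\|\mathbf h_{I^c}\|_1\big)\le\mathbb E\exp\big(\mu\|\mathbf h_I\|_1-\alpha\mu\|\mathbf h_{I^c}\|_1\big)\le2^ke^{-\beta(n-k-r)}.$$

By Proposition 2, the conclusion of the theorem fails with probability at most

$$\binom n{r-1}\binom nk2^ke^{-\beta(n-k-r)}\le\exp\Big(n\big[2c\log(e/c)+c-\beta(1-2c)\big]\Big),$$

where we used $\binom nj\le(e/c)^{cn}$ for $j\le cn\le n$. The bracket tends to $-\beta$ as $c\to0$, so it is at most $-c$ for small enough $c$. $\square$

**Remark 1.** Theorem 3 contains [15, Theorem 3], where $k=O(n^{1/4})$ and $r=O(n^{3/4})$. It also removes the trade-off $r=O(n/k)$ of [15, Remark 1]. The proof does not assume that the rows are in general position, so it applies as written to discrete distributions such as $\pm1$ entries.

### 3.2 Span of random rows of an orthonormal basis

Let $\mathbf U$ be an $n\times n$ orthogonal matrix with $|U_{ij}|\le\nu/\sqrt n$. This is the boundedness hypothesis of the theorem from [5] that is used in [15]. Some such hypothesis is necessary, since for the identity matrix not even one error can be corrected.

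Let $1\le r<n$, and let $\Gamma\subseteq[n]$ contain each index independently with probability $r/n$. The messages lie in $\mathcal M=\mathrm{span}(\mathbf U_\Gamma^T)$. Equivalently, $\mathbf h\in\mathcal M$ exactly when $\mathbf{Uh}$ is supported in $\Gamma$. Write $\ell=\log(3n)$.

**Theorem 4.** *With probability at least $1-1/n$,*

$$\|\mathbf h\|_2^2\le\frac{64\,\nu^2\ell^3}{n-r}\,\|\mathbf h\|_1^2\qquad\text{for all }\mathbf h\in\mathcal M.\tag{4}$$

*In that event, $\mathcal M$ has the $(k,\alpha)$ null-space property whenever $k\le\alpha^2(n-r)/(256\,\nu^2\ell^3)$.*

*Proof.* The matrix $\mathbf F=(\sqrt n/\nu)\mathbf U$ has entries in $[-1,1]$. Put $w=2\ell n/(n-r)$, and put $\theta_L=2\sqrt{\ell/L}$ for integers $L\ge1$. There are at most $(2n)^L$ averages $\mathbf g$ of $L$ signed columns of $\mathbf F$, with repetitions allowed. Each defines a deterministic set

$$T_{L,\mathbf g}=\{i:|g_i|>\theta_L\}.$$

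A fixed set of size at least $Lw$ lies in $\Gamma$ with probability at most $(r/n)^{Lw}\le e^{-2\ell L}$. Since $\sum_{L\ge1}(2n)^Le^{-2\ell L}\le1/n$, with probability at least $1-1/n$ we have

$$T_{L,\mathbf g}\subseteq\Gamma\ \Longrightarrow\ |T_{L,\mathbf g}|<Lw\qquad\text{for all }L\text{ and }\mathbf g.\tag{5}$$

Assume (5). Take $\mathbf h\in\mathcal M$ with $\|\mathbf h\|_1=1$, and let $\mathbf f=\mathbf{Fh}$. Draw $L$ signed columns of $\mathbf F$ independently, taking column $j$ with probability $|h_j|$ and sign $\mathrm{sgn}(h_j)$. Their average $\mathbf g$ has mean $\mathbf f$, and Proposition 1 gives $\mathbb P(|g_i-f_i|>\theta_L)\le2e^{-2\ell}<1/n$ for each $i$. So some outcome satisfies $\|\mathbf g-\mathbf f\|_\infty\le\theta_L$. For this outcome,

$$\{i:|f_i|>2\theta_L\}\subseteq T_{L,\mathbf g}\subseteq\{i:f_i\ne0\}\subseteq\Gamma.$$

By (5), fewer than $Lw$ coordinates of $\mathbf f$ exceed $2\theta_L$ in absolute value. This holds for every $L$.

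Let $f_j^*$ be the $j$-th largest of the numbers $|f_i|$. For $j\ge w$, the choice $L=\lfloor j/w\rfloor\ge j/(2w)$ gives $(f_j^*)^2\le4\theta_L^2\le32\ell w/j$. For $j<w$, the bound $(f_j^*)^2\le32\ell w/j$ holds because $f_j^*\le1$. Since $\sum_{j\le n}1/j\le\ell$,

$$\frac n{\nu^2}\|\mathbf h\|_2^2=\|\mathbf f\|_2^2\le32\,\ell^2w,$$

which is (4). Finally, for $|I|=k$ in the stated range, $\|\mathbf h_I\|_1\le\sqrt k\,\|\mathbf h\|_2\le\frac\alpha2\|\mathbf h\|_1$, and (1) follows. $\square$

**Remark 2.** The proof uses only $\mathbb P(T\subseteq\Gamma)\le(r/n)^{|T|}$, so it also applies to a uniformly random set $\Gamma$ of size $r$. Replacing $w$ by $sw$, for any $s\ge1$, lowers the failure probability to $n^{-s}$ and divides the bound on $k$ by $s$.

## 4 Learning the constraints

The null-space property belongs to $\mathcal M$ and does not depend on the choice of constraints. The learning phase therefore needs only Gram–Schmidt. From messages that span $\mathcal M$, we compute a matrix $\mathbf B$ whose rows form an orthonormal basis of $\mathcal M^\perp$.

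As in [15], the network is a bipartite graph with $n$ message nodes and $n-\dim\mathcal M$ constraint nodes. The edge between constraint node $i$ and message node $j$ has weight $B_{ij}$. Note that $\mathbf s\mapsto\mathbf s-\mathbf B^T\mathbf{Bs}$ is the orthogonal projection onto $\mathcal M$.

## 5 Recall via a neurally feasible algorithm

Suppose that $\mathcal M$ has the $(k,\alpha)$ null-space property. The query is $\mathbf y=\mathbf x+\mathbf e$, where $\mathbf x\in\mathcal M$ and $\mathbf e$ is supported in an unknown set $I$ of size $k$. The basis pursuit decoder of [15] could now be used unchanged. To keep the proof self-contained, we analyze a simpler iteration.

### 5.1 Recovery via sign updates

Put $\gamma=\frac{1-\alpha}{1+\alpha}$, $\rho=\sqrt{1-\gamma^2/n}$, $R_t=2\|\mathbf y\|_1\rho^t$ and $\eta_t=\gamma R_t/n$. Starting from $\mathbf x^0=0$, let

$$\mathbf s^t=\mathrm{sgn}(\mathbf y-\mathbf x^t),\qquad\mathbf x^{t+1}=\mathbf x^t+\eta_t\big(\mathbf s^t-\mathbf B^T\mathbf{Bs}^t\big).\tag{6}$$

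**Proposition 3.** *For every $t\ge0$, we have $\|\mathbf x-\mathbf x^t\|_2\le R_t$.*

*Proof.* For $t=0$, (1) gives $\|\mathbf x\|_2\le\|\mathbf x\|_1\le2\|\mathbf x_{I^c}\|_1\le2\|\mathbf y\|_1$.

Assume the claim for $t$, and let $\mathbf h=\mathbf x-\mathbf x^t\in\mathcal M$. Outside $I$, the vector $\mathbf s^t$ agrees with $\mathrm{sgn}(\mathbf h)$. So (1) gives

$$\langle\mathbf s^t,\mathbf h\rangle\ge\|\mathbf h\|_1-2\|\mathbf h_I\|_1\ge\gamma\|\mathbf h\|_1\ge\gamma\|\mathbf h\|_2.$$

Projecting $\mathbf s^t$ onto $\mathcal M$ preserves its inner product with $\mathbf h$ and does not increase its norm. Hence

$$\|\mathbf x-\mathbf x^{t+1}\|_2^2\le\|\mathbf h\|_2^2-2\gamma\eta_t\|\mathbf h\|_2+n\eta_t^2.$$

The right side is convex in $\|\mathbf h\|_2\in[0,R_t]$. Its values at the endpoints are $(\gamma^2/n)R_t^2$ and $(1-\gamma^2/n)R_t^2$. Both are at most $R_{t+1}^2$, because $n\ge2$. $\square$

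### 5.2 Neural feasibility and exact recall

In each round of (6), message node $j$ sends $s_j^t=\mathrm{sgn}(y_j-x_j^t)$ to its neighbors. Constraint node $i$ replies with $q_i=\sum_jB_{ij}s_j^t$. Message node $j$ then adds $\eta_t(s_j^t-\sum_iB_{ij}q_i)$ to its state.

The step size is held by one extra node adjacent to all the message nodes. This node computes $\eta_0=(2\gamma/n)\sum_j|y_j|$ once, and multiplies its state by the constant $\rho$ in each round. Thus every computation is local, and the states converge geometrically to $\mathbf x$, for any $\mathbf x\in\mathcal M$.

As in [15], a finite dataset is obtained by mapping a finite alphabet linearly into $\mathcal M$. Let $d=\dim\mathcal M$, let $\mathbf G$ be any $n\times d$ basis matrix of $\mathcal M$, and take the $8^d$ messages $\mathbf x=\mathbf{Gz}$ with $\mathbf z\in\{0,\dots,7\}^d$.

For these messages, recall is exact after finitely many rounds. We add $d$ nodes that round the coordinates of $\mathbf G^+\mathbf x^t$ to the nearest integers, where $\mathbf G^+=(\mathbf G^T\mathbf G)^{-1}\mathbf G^T$. By Proposition 3, they hold $\mathbf z$ as soon as $\|\mathbf G^+\|_{\mathrm{op}}R_t<1/2$. From then on, $n$ output nodes, joined to them with weights $\mathbf G$, hold $\mathbf x$. The whole network has $3n+1$ nodes.

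*Proof of Theorem 1.* Apply Theorem 3 with $\alpha=1/2$ and $k=\lfloor cn\rfloor$. With probability at least $1-e^{-cn}$, we have $d=r$ and the null-space property holds. The network above then stores $8^r\ge e^r$ messages and corrects any $k$ errors. $\square$

*Proof of Theorem 2.* Apply Theorem 4 with $\alpha=1/2$ and $k=\lfloor(n-r)/(1024\,\nu^2\ell^3)\rfloor$. By Proposition 1, $d=|\Gamma|\ge r/2$ except with probability $e^{-r/8}$. When both events occur, the network stores at least $8^{r/2}\ge e^r$ messages and corrects any $k$ errors. $\square$
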